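# A SHORT PROOF OF CONVERGENCE FOR PG-EXTRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence theorem of Shi, Ling, Wu, and Yin for PG-EXTRA, a decentralized proximal gradient algorithm. Each local objective is a convex function with $L$-Lipschitz gradient plus a proper closed convex function. The first-order optimality condition is assumed to have a solution, which for real-valued objectives means only that a minimizer exists. For all mixing matrices $W,\tilde W$ admitted by the original theorem and all step sizes $\alpha>0$ with $\alpha L<2\lambda_{\min}(\tilde W)$, we show by a four-line estimate that the iteration is nonexpansive in the unweighted Frobenius norm. Convergence to a minimizer follows, together with $o(1/k)$ rates for the squared optimality residuals at the last iterate. No theorem from operator splitting is used. Regrouping the same estimate extends these conclusions to $\alpha L<\lambda_{\min}(I+(W+\tilde W)/2)$, and an example shows that this bound is sharp.

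***Index Terms***— Decentralized optimization, PG-EXTRA, nonexpansive map, convergence rate

## 1. INTRODUCTION

Suppose that $n$ agents, linked by a connected network, wish to solve

$$\underset{x\in\mathbb{R}^p}{\text{minimize}}\quad \frac1n\sum_{i=1}^n\big(s_i(x)+r_i(x)\big). \tag{1}$$

The convex functions $s_i$ and $r_i$ belong to agent $i$, who can evaluate the gradient of $s_i$ and the proximal map of $r_i$, and who exchanges data with its neighbors only.

Shi, Ling, Wu, and Yin [1] introduced PG-EXTRA for this task. Their main result, Theorem 1 of [1], says that the iterates converge to a solution under a fixed step size, and that the running-best squared residuals of optimality and consensus are $o(1/k)$. Our aim is to prove this theorem, for all of its mixing matrices and step sizes, from the basic inequalities of convexity.

### 1.1. Related Work

Earlier proofs follow two routes. The first is the direct analysis in [2], the journal version of [1], which builds on the analysis of EXTRA [3]. It compares the iterates with a primal-dual solution in a norm weighted by $\tilde W$, and it uses cocoercivity of the gradient. It obtains last-iterate rates when the smooth terms vanish, by a separate monotonicity argument.

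The second route gives the shortest earlier proofs that we know. For $\tilde W=(I+W)/2$, a change of variables turns PG-EXTRA into the Condat–Vũ method [4, 5]; see [6, 7, 8]. That method is forward-backward splitting in a block metric. Its analysis combines maximal monotonicity of the saddle operator, the Baillon–Haddad theorem transferred to the block metric, averagedness of a composition, and the Krasnosel'skiĭ–Mann theorem. Dai and Yan [9, Section 5.1.2] give a compact direct derivation of its descent inequality, still in the block metric and by cocoercivity. Pu, Tam, and Timms [10], who also take the splitting view, establish last-iterate $o(1/k)$ rates for PG-EXTRA with $\tilde W=(I+W)/2$. For the same $\tilde W$, Li and Yan [11] obtain the optimal step size bound through a different primal-dual method.

### 1.2. Contributions and Paper Organization

Our observation is that the original step size range needs no weighted metric. In the variables that already appear in the statement of the theorem, one step of PG-EXTRA is nonexpansive for the Frobenius norm (Lemma 2). The proof of this fact replaces the reformulation, the metric, and the operator theory of the second route. Since it compares two arbitrary points, it also supplies continuity of the iteration and monotonicity of the step lengths. One argument therefore covers Theorems 1 and 2 of [1], for general $\tilde W$ and at the last iterate.

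The remaining ingredients are classical and are proved where they are used. The passage from a one-step inequality to convergence is the Fejér argument [12, Chapter 5]. The $o(1/k)$ bound for a monotone summable sequence is used as in [13]. The gradient inequality inside Lemma 2 is a known equivalent of cocoercivity (see, e.g., [9, 11]), and our two-line derivation rearranges the textbook proof in [14, Theorem 2.1.5].

Section 2 recalls the algorithm and writes it as a fixed-point iteration. Section 3 proves the theorem under Assumptions 1–3, and then extends the step size bound of [11] to general $\tilde W$. Section 4 gives two examples that delimit the hypotheses.

### 1.3. Notation

Row $i$ of $\mathbf x\in\mathbb R^{n\times p}$ holds the variable $x_{(i)}$ of agent $i$, and $\mathbf x$ is *consensual* if its rows coincide. We put $\mathbf s(\mathbf x)=\sum_i s_i(x_{(i)})$ and $\mathbf r(\mathbf x)=\sum_i r_i(x_{(i)})$. Their gradients and subgradients are taken row by row. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\mathbf x\|_G^2=\langle \mathbf x,G\mathbf x\rangle$. A pair $\mathbf z=(\mathbf x,\mathbf q)$ has $\|\mathbf z\|^2=\|\mathbf x\|^2+\|\mathbf q\|^2$.

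For proper closed convex $\mathbf r$ and $\alpha>0$, the point $\operatorname{prox}_{\alpha\mathbf r}(\mathbf y)$ is the minimizer of $\mathbf r(\mathbf x)+\frac1{2\alpha}\|\mathbf x-\mathbf y\|^2$. Equivalently, it is the unique $\mathbf x$ with $\mathbf y-\mathbf x\in\alpha\,\partial\mathbf r(\mathbf x)$.

## 2. ALGORITHM DEVELOPMENT

### 2.1. PG-EXTRA

Given $\alpha>0$ and any $\mathbf x^0$, the algorithm of [1] computes, for $k\ge0$,

$$\mathbf x^{1/2}=W\mathbf x^0-\alpha\nabla\mathbf s(\mathbf x^0), \tag{2}$$

$$\mathbf x^{k+1}=\operatorname{prox}_{\alpha\mathbf r}(\mathbf x^{k+1/2}), \tag{3}$$

$$\mathbf x^{k+3/2}=W\mathbf x^{k+1}+\mathbf x^{k+1/2}-\tilde W\mathbf x^k-\alpha\big[\nabla\mathbf s(\mathbf x^{k+1})-\nabla\mathbf s(\mathbf x^k)\big]. \tag{4}$$

Throughout, $\tilde\nabla\mathbf r(\mathbf x^{k+1})=(\mathbf x^{k+1/2}-\mathbf x^{k+1})/\alpha$ is the subgradient produced by (3). The conditions on $W$ and $\tilde W$ are those of [1].

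**Assumption 1 (Mixing matrices).** *The matrices $W,\tilde W\in\mathbb R^{n\times n}$ are symmetric, their off-diagonal entries vanish outside the edges of the network, and*

$$\operatorname{null}\{\tilde W-W\}=\operatorname{span}\{\mathbf 1\},\qquad \tilde W\mathbf 1=\mathbf 1,\qquad \tilde W\succ0,\qquad W\preceq\tilde W\preceq\tfrac12(I+W).$$

As in [1], let $U=(\tilde W-W)^{1/2}$ and $\mathbf q^k=\sum_{t=0}^kU\mathbf x^t$. Assumption 1 gives

$$\operatorname{null}\{U\}=\operatorname{span}\{\mathbf 1\},\qquad U^2\preceq I-\tilde W. \tag{5}$$

The recursion has the summed form

$$\mathbf x^{k+1/2}=\tilde W\mathbf x^k-U\mathbf q^k-\alpha\nabla\mathbf s(\mathbf x^k). \tag{6}$$

For $k=0$ this is (2). Inserting (6) into (4) gives $\mathbf x^{k+3/2}=W\mathbf x^{k+1}-U\mathbf q^k-\alpha\nabla\mathbf s(\mathbf x^{k+1})$, which is (6) for $k+1$.

Hence $\mathbf z^k=(\mathbf x^k,\mathbf q^k)$ satisfies $\mathbf z^{k+1}=T\mathbf z^k$. Here $T(\mathbf x,\mathbf q)=(\mathbf x_+,\mathbf q+U\mathbf x_+)$, where $\mathbf x_+$ is the unique point with

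$$\tilde W\mathbf x-U\mathbf q-\alpha\nabla\mathbf s(\mathbf x)-\mathbf x_+\in\alpha\,\partial\mathbf r(\mathbf x_+). \tag{7}$$

### 2.2. Special Cases: EXTRA and P-EXTRA

The case $\mathbf r=0$ is EXTRA [3], and the case $\mathbf s=0$ is P-EXTRA [1]. We never divide by the Lipschitz constant of $\nabla\mathbf s$, so the analysis below includes both.

## 3. CONVERGENCE ANALYSIS

**Assumption 2 (Convexity and smoothness).** *Each $r_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex. Each $s_i:\mathbb R^p\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, where $L\ge0$.*

Convexity and the descent lemma then give, for all $\mathbf a,\mathbf b$,

$$0\le\mathbf s(\mathbf b)-\mathbf s(\mathbf a)-\langle\nabla\mathbf s(\mathbf a),\mathbf b-\mathbf a\rangle\le\tfrac L2\|\mathbf b-\mathbf a\|^2. \tag{8}$$

**Assumption 3 (Solution existence).** *Some $x\in\mathbb R^p$ satisfies*

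$$0\in\sum_{i=1}^n\big(\nabla s_i(x)+\partial r_i(x)\big). \tag{9}$$

Adding the subgradient inequalities shows that every solution of (9) minimizes (1). Conversely, the subdifferential of a sum of proper convex functions is the sum of their subdifferentials whenever the relative interiors of their domains share a point [15, Theorem 23.8]. So for real-valued $r_i$, which is how [1] poses the problem, Assumption 3 says exactly that (1) has a minimizer.

If the $r_i$ may take the value $+\infty$, Assumption 3 is the existence of a multiplier, which [1] asserts in its Lemma 1. Example 2 shows that existence of a minimizer alone is then insufficient.

**Lemma 1 (Fixed points).** *Under Assumptions 1 and 2, $\mathbf x$ is the first component of a fixed point of $T$ if and only if $\mathbf x$ is consensual and its common row satisfies (9).*

*Proof.* The equation $T(\mathbf x,\mathbf q)=(\mathbf x,\mathbf q)$ means that $U\mathbf x=0$ and $\mathbf x_+=\mathbf x$. The first condition says that $\mathbf x$ is consensual. Then $\tilde W\mathbf x=\mathbf x$, and by (7) the second says that $-U\mathbf q\in\alpha(\nabla\mathbf s(\mathbf x)+\partial\mathbf r(\mathbf x))$. Since $U$ is symmetric with null space $\operatorname{span}\{\mathbf 1\}$, the matrices $U\mathbf q$ are exactly those whose rows add up to zero. ∎

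**Lemma 2 (One-step inequality).** *Under Assumptions 1 and 2, put $\varepsilon=\lambda_{\min}(\tilde W)-\alpha L/2$. For any $\mathbf z=(\mathbf x,\mathbf q)$ and $\mathbf z'=(\mathbf x',\mathbf q')$, write $(\mathbf u,\mathbf v)=\mathbf z-\mathbf z'$ and $(\mathbf u_+,\mathbf v_+)=T\mathbf z-T\mathbf z'$. Then*

$$\|T\mathbf z-T\mathbf z'\|^2\le\|\mathbf z-\mathbf z'\|^2-\|U\mathbf u\|^2-\varepsilon\|\mathbf u_+-\mathbf u\|^2. \tag{10}$$

*Proof.* Let $\mathbf d=(\mathbf u_+-\mathbf u)/2$. By (8),

$$\begin{aligned}
\mathbf s(\mathbf x')+\langle\nabla\mathbf s(\mathbf x'),\mathbf u+\mathbf d\rangle&\le\mathbf s(\mathbf x+\mathbf d)\le\mathbf s(\mathbf x)+\langle\nabla\mathbf s(\mathbf x),\mathbf d\rangle+\tfrac L2\|\mathbf d\|^2,\\
\mathbf s(\mathbf x)-\langle\nabla\mathbf s(\mathbf x),\mathbf u+\mathbf d\rangle&\le\mathbf s(\mathbf x'-\mathbf d)\le\mathbf s(\mathbf x')-\langle\nabla\mathbf s(\mathbf x'),\mathbf d\rangle+\tfrac L2\|\mathbf d\|^2.
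\end{aligned}$$

Adding the two lines gives $\langle\nabla\mathbf s(\mathbf x)-\nabla\mathbf s(\mathbf x'),\mathbf u_+\rangle\ge-\frac L4\|\mathbf u_+-\mathbf u\|^2$. Because $\mathbf r$ is convex, the difference of the two subgradients supplied by (7) has nonnegative inner product with $\mathbf u_+$. Together these facts yield

$$2\langle\mathbf u_+,\mathbf u_++U\mathbf v\rangle\le2\langle\mathbf u_+,\tilde W\mathbf u\rangle+\tfrac{\alpha L}2\|\mathbf u_+-\mathbf u\|^2. \tag{11}$$

Since $\mathbf v_+=\mathbf v+U\mathbf u_+$, we obtain

$$\begin{aligned}
\|\mathbf u_+\|^2+\|\mathbf v_+\|^2
&=\|\mathbf v\|^2+2\langle\mathbf u_+,U\mathbf v\rangle+\|\mathbf u_+\|^2+\|U\mathbf u_+\|^2\\
&\le\|\mathbf v\|^2+2\langle\mathbf u_+,\mathbf u_++U\mathbf v\rangle-\|\mathbf u_+\|_{\tilde W}^2&&\text{by (5)}\\
&\le\|\mathbf v\|^2+\|\mathbf u\|_{\tilde W}^2-\|\mathbf u_+-\mathbf u\|_{\tilde W}^2+\tfrac{\alpha L}2\|\mathbf u_+-\mathbf u\|^2&&\text{by (11)}\\
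&\le\|\mathbf v\|^2+\|\mathbf u\|^2-\|U\mathbf u\|^2-\varepsilon\|\mathbf u_+-\mathbf u\|^2&&\text{by (5).}
\end{aligned}$$

This is (10). ∎

The next theorem contains Theorem 1 of [1], because a running minimum never exceeds its latest term.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\alpha>0$ satisfy $\alpha L<2\lambda_{\min}(\tilde W)$. Then the PG-EXTRA iterates $\mathbf x^k$ converge to a consensual matrix whose common row minimizes (1), and*

$$\big\|U\mathbf q^k+\alpha\big(\nabla\mathbf s(\mathbf x^k)+\tilde\nabla\mathbf r(\mathbf x^{k+1})\big)\big\|^2=o(1/k),\qquad \|U\mathbf x^k\|^2=o(1/k). \tag{12}$$

*Proof.* Here $\varepsilon>0$, so $T$ is nonexpansive by (10). By Lemma 1 it has a fixed point $\mathbf z^*=(\mathbf x^*,\mathbf q^*)$, and $U\mathbf x^*=0$. Apply (10) to $\mathbf z^k$ and $\mathbf z^*$ and sum over $k$:

$$\sum_{k\ge0}\big(\|U\mathbf x^k\|^2+\varepsilon\|\mathbf x^{k+1}-\mathbf x^k\|^2\big)\le\|\mathbf z^0-\mathbf z^*\|^2.$$

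As $\mathbf q^{k+1}-\mathbf q^k=U\mathbf x^{k+1}$, the step lengths $\delta_k=\|\mathbf z^{k+1}-\mathbf z^k\|$ are square summable.

*Convergence.* The distance from $\mathbf z^k$ to any fixed point is nonincreasing, so the sequence is bounded and has a cluster point $\bar{\mathbf z}$. Since $T$ is continuous and $\delta_k\to0$, the point $\bar{\mathbf z}$ is fixed. Thus $\|\mathbf z^k-\bar{\mathbf z}\|$ is nonincreasing and tends to zero along a subsequence, which gives $\mathbf z^k\to\bar{\mathbf z}$. Lemma 1 identifies the limit.

*Rates.* Nonexpansiveness also gives $\delta_{k+1}\le\delta_k$. Hence $\frac k2\delta_k^2\le\sum_{t\ge k/2}\delta_t^2\to0$, that is, $\delta_k^2=o(1/k)$. The consensus rate follows from $\|U\mathbf x^{k+1}\|\le\delta_k$. Finally, $I-\tilde W$ vanishes on $\operatorname{null}\{U\}$, so $I-\tilde W=KU$ for some matrix $K$. By (6), the matrix in the first residual equals

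$$\tilde W\mathbf x^k-\mathbf x^{k+1}=\tilde W(\mathbf x^k-\mathbf x^{k+1})-K(\mathbf q^{k+1}-\mathbf q^k),$$

whose norm is $O(\delta_k)$. ∎

This completes the proof of the main theorem. Theorem 2 of [1] is an immediate consequence.

**Theorem 2.** *Let Assumptions 1–3 hold with $\mathbf s=0$. For every $\alpha>0$, the P-EXTRA iterates converge to a consensual minimizer, and both $\|U\mathbf q^k+\alpha\tilde\nabla\mathbf r(\mathbf x^k)\|^2$ and $\|U\mathbf x^k\|^2$ are $o(1/k)$.*

*Proof.* Apply Theorem 1 with $L=0$. The matrix $U\mathbf q^{k+1}+\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1})$ differs from the first one in (12) by $U^2\mathbf x^{k+1}$, whose squared norm is $o(1/k)$. ∎

Inequality (11) also handles larger step sizes, at the cost of a weight. Put

$$M=I-\tfrac12U^2,\qquad \mu=\lambda_{\min}(M+\tilde W)=\lambda_{\min}\big(I+\tfrac12(W+\tilde W)\big).$$

By (5), $M-\tilde W\succeq\frac12U^2$. Therefore $M\succ0$ and $\mu\ge2\lambda_{\min}(\tilde W)$. For $\tilde W=(I+W)/2$ we have $\mu=(5+3\lambda_{\min}(W))/4$, the bound of Li and Yan [11]. The matrix $M$ corresponds to the endpoint $\theta=3/4$ of their family of weights.

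**Theorem 3.** *Under Assumptions 1–3, the conclusions of Theorem 1 hold for every $\alpha>0$ with $\alpha L<\mu$.*

*Proof.* In the notation of Lemma 2, inequality (11) and an expansion of squares give

$$\begin{aligned}
\|\mathbf v_+\|^2-\|\mathbf v\|^2-\tfrac{\alpha L}2\|\mathbf u_+-\mathbf u\|^2
&\le2\langle\mathbf u_+,\tilde W\mathbf u\rangle-2\|\mathbf u_+\|_M^2\\
&=\|\mathbf u\|_M^2-\|\mathbf u_+\|_M^2-\tfrac12\|\mathbf u_+-\mathbf u\|_{M+\tilde W}^2-\tfrac12\|\mathbf u_++\mathbf u\|_{M-\tilde W}^2.
\end{aligned}$$

In the equivalent norm $|\mathbf z|^2=\|\mathbf x\|_M^2+\|\mathbf q\|^2$, it follows that

$$|T\mathbf z-T\mathbf z'|^2\le|\mathbf z-\mathbf z'|^2-\tfrac14\|U(\mathbf u_++\mathbf u)\|^2-\tfrac{\mu-\alpha L}2\|\mathbf u_+-\mathbf u\|^2.$$

Thus $T$ is nonexpansive for $|\cdot|$. Taking $\mathbf z=\mathbf z^k$ and a fixed point $\mathbf z'$ shows that $U(\mathbf x^{k+1}+\mathbf x^k)$ and $\mathbf x^{k+1}-\mathbf x^k$ are square summable. Hence so are $U\mathbf x^{k+1}$ and $\mathbf z^{k+1}-\mathbf z^k$. The paragraphs *Convergence* and *Rates* in the proof of Theorem 1 now apply in the norm $|\cdot|$. ∎

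## 4. EXAMPLES

**Example 1 (The bound in Theorem 3 is sharp).** Fix any matrices satisfying Assumption 1, and suppose that $\alpha L\ge\mu$. Let $p=1$, and choose $\mathbf w\ne0$ with $(M+\tilde W)\mathbf w=\mu\mathbf w$. Take

$$r_i=0,\qquad s_i(x)=\frac{\mu}{2\alpha}x^2+b_ix,\qquad\text{where }\alpha\mathbf b=(I+W-\mu I)\mathbf w.$$

Assumptions 2 and 3 hold because $0<\mu/\alpha\le L$. Starting from $\mathbf x^0=\mathbf w$, step (2) gives $\mathbf x^1=-\mathbf w$, and (4) becomes

$$\mathbf x^{k+2}=(I+W)\mathbf x^{k+1}-\tilde W\mathbf x^k-\mu(\mathbf x^{k+1}-\mathbf x^k).$$

Since $(2I+W+\tilde W)\mathbf w=2\mu\mathbf w$, induction gives $\mathbf x^k=(-1)^k\mathbf w$. The iterates do not converge.

**Example 2 (A minimizer is not enough for extended-valued $r_i$).** Let $n=p=2$ and $\mathbf s=0$. Let $r_1(a,b)=-2\sqrt{ab}$ for $a,b\ge0$, with $r_1=+\infty$ elsewhere, and let $r_2$ be the indicator function of the line $b=0$. Assumption 2 holds, and every point $(a,0)$ with $a\ge0$ minimizes (1). Nevertheless, the iterates are unbounded for all $\alpha>0$, all $\mathbf x^0$, and all matrices satisfying Assumption 1.

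To see this, write the first row of $\tilde\nabla\mathbf r(\mathbf x^k)$ as $(-\beta_k,-\gamma_k)$. Since $r_1$ is positively homogeneous, the subgradient inequality gives $\beta_ka+\gamma_kb\ge2\sqrt{ab}$ for all $a,b\ge0$. Hence $\beta_k,\gamma_k>0$ and $\beta_k\gamma_k\ge1$. The second row of $\tilde\nabla\mathbf r(\mathbf x^k)$ has first entry zero. By (6),

$$\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1})=\tilde W\mathbf x^k-U\mathbf q^k-\mathbf x^{k+1}. \tag{13}$$

Multiplying (13) on the left by $\mathbf 1^{\mathrm T}$ shows that the sum of the first column increases by $\alpha\beta_{k+1}$ from $\mathbf x^k$ to $\mathbf x^{k+1}$. If $\mathbf x^k$ were bounded, then $\|\mathbf q^k\|=O(k)$, and (13) would give $\gamma_k=O(k)$. It would follow that $\sum_k\beta_k\ge\sum_k1/\gamma_k=\infty$, contradicting boundedness.
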